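\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\F}{\mathrm F}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Deterministic equivalent of deep random features\\ from permutation symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript gives a short proof of the anisotropic deterministic equivalent for deep random features due to Schr\"oder, Cui, Dmitriev and Loureiro. First, we show that at the precision of their theorem the anisotropy is a consequence of symmetry alone: a bounded random matrix with exchangeable indices acts on any deterministic test matrix like its normalised trace. Second, we prove the remaining scalar estimate from one leave-one-out identity, simultaneously for all spectral parameters. No random matrix limit theorem is assumed, and the only external estimates are textbook inequalities. The argument also improves the error from $\delta^{-9}n^{-1/2}$ to $\delta^{-6}n^{-1/2}$ at every fixed depth, where $\delta$ is the distance of the spectral parameter to the positive half-line.
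\end{abstract}

\section{Introduction}
A fully connected network with frozen Gaussian weights is among the simplest models in which the effect of depth can be computed. When the widths are proportional to the sample size, the two matrices $X_\ell^\top X_\ell$ and $X_\ell X_\ell^\top$ built from the activations of layer $\ell$ have non-trivial spectra, and their resolvents govern regression on these \emph{deep random features} (dRF). The main theorem of Schr\"oder, Cui, Dmitriev and Loureiro \cite[Thm.~3.3]{SCDL} states that both resolvents, tested against an arbitrary deterministic matrix, are close to explicit multiples of the identity.

Their proof carries the test matrix through every layer. It imports the anisotropic law of Chouard \cite{Cho22}, whose proof occupies most of a separate paper, extends that law to Gram matrices by expanding diagonal and off-diagonal resolvent entries, and then perturbs the fixed point equation to pass to a linearised covariance. We observe that the test matrix can be removed at the outset, because the neurons and the samples are exchangeable. Our \textbf{main contributions} are the following.
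\begin{itemize}
\item Proposition~\ref{prop:perm} reduces both anisotropic estimates to the case $A=I$. Its proof is one application of Azuma's inequality and uses nothing about the resolvent except its norm. It replaces both anisotropic laws used in \cite{SCDL}.
\item Proposition~\ref{prop:layer} is the case $A=I$ for one layer. We prove it from scratch. A second moment bound on quadratic forms suffices, so the Hanson--Wright inequality is not needed. The linearised covariance is used from the start, so there is only one fixed point equation, and real and complex spectral parameters are handled by the same computation.
\item Theorem~\ref{thm:main} is the theorem of \cite{SCDL}, with a smaller error. It follows from the two propositions by a telescoping sum of scalars.
\end{itemize}
The statements are in Section~\ref{sec:results}, and the complete proof is Appendix~\ref{app}.

\subsection*{Related work}
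\emph{Random feature spectra} for one hidden layer were computed in \cite{PW,LLC}; viewing the neurons as independent samples, given the data, goes back to \cite{LLC}. The recursion over layers and the propagation of approximate orthogonality are due to Fan and Wang \cite{FW}. Anisotropic multi-layer results were obtained in \cite{SCDL} and independently in \cite{Cho23}, both by way of \cite{Cho22}. Our Lemma~\ref{lem:lin} is a condensed form of the linearisation and propagation steps in \cite{FW,SCDL}, and we claim no novelty for it.

\medskip\noindent
\emph{Anisotropic laws} for sample covariance matrices are proved in \cite{KY} in the separable case and in \cite{LC,Cho22} under Lipschitz concentration. A streamlined proof for negative real spectral parameters, based on the Hanson--Wright inequality, appears in \cite{SDCL}. Optimal local laws without separability were recently established in \cite{FMPW,MM}. These results give finer information than is needed here, and we use none of them.

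\medskip\noindent
\emph{Tracial laws} under concentration of quadratic forms go back to \cite{BZ}; see \cite{Yas} for a short qualitative proof with identity covariance. Appendix~\ref{app:mp} is a quantitative version of this classical leave-one-out method. Its stability step adapts the uniqueness argument of \cite{SB}, and its concentration step uses the bounded differences argument of \cite{GL}.

\medskip\noindent
\emph{Concentration for random permutations} by martingales is due to Maurey \cite{Mau}, and Proposition~\ref{prop:perm} is a weighted form of his argument. More general inequalities for doubly indexed permutation statistics are given in \cite{ZXDH}. We are not aware of an earlier use of such a bound to derive the theorem of \cite{SCDL} from its tracial case.

\section{Setting \& preliminaries}
Let $X_0\in\R^{d\times n}$ be a data matrix whose columns are the samples, put $k_0:=d$, and define
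\begin{equation}
X_\ell:=\sigma_\ell\Bigl(\frac{W_\ell X_{\ell-1}}{\sqrt{k_{\ell-1}}}\Bigr)\in\R^{k_\ell\times n}\quad(\ell\ge1),
\qquad K_\ell:=\frac{X_\ell^\top X_\ell}{k_\ell}\quad(\ell\ge0).
\end{equation}
The matrices $W_\ell\in\R^{k_\ell\times k_{\ell-1}}$ have i.i.d.\ $\mathcal N(0,1)$ entries and are independent of each other and of $X_0$. As in \cite{SCDL}, other weight variances are absorbed into the activations. The activations $\sigma_\ell$ are fixed Lipschitz functions, not identically zero, applied entrywise. The depth is fixed, and $n\to\infty$ with all ratios $k_\ell/n$ bounded above and away from zero.

\subsection{Background on sample covariance matrices}
\paragraph{The Marchenko--Pastur map:}
We write $\langle A\rangle$ for the normalised trace, $\mu(\Sigma)$ for the empirical spectral measure, and $m_\nu(z):=\int(t-z)^{-1}\,\mathrm d\nu(t)$. Given a positive semi-definite $\Sigma\in\R^{p\times p}$ and an integer $k$, set
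\begin{equation}\label{eq:mdef}
\hat m(z;\Sigma,k):=m_{\mu(\Sigma)\boxtimes\mu_{\mathrm{MP}}^{p/k}}(z),\qquad
\check m(z;\Sigma,k):=\frac{p-k}{kz}+\frac pk\,\hat m(z;\Sigma,k).
\end{equation}
We use only the defining property of this free convolution \cite{MP,SB}: $\check m$ is the Stieltjes transform of a probability measure on $\R_+=[0,\infty)$, and for $z\in\CC\setminus\R_+$,
\begin{equation}\label{eq:MP}
1+z\check m=\frac{\check m}{k}\Tr\Sigma(I+\check m\Sigma)^{-1},
\qquad\text{equivalently}\qquad
\hat m=-\frac1z\bigl\langle(I+\check m\Sigma)^{-1}\bigr\rangle.
\end{equation}

\paragraph{Textbook tools:}
The following facts can be found in \cite{BLM,Ver,OD}.
\begin{itemize}
\item \emph{Azuma.} If a complex martingale runs from $\E Y$ to $Y$ with increments bounded by $b_i$, and $v:=\sum_i b_i^2$, then $\Var Y\le v$ and $P(|Y-\E Y|>t)\le4e^{-t^2/(4v)}$. This applies when $Y$ is a function of independent variables and changing the $i$th one changes $Y$ by at most $b_i$.
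\item \emph{Gaussian Poincar\'e inequality and concentration.} For a standard Gaussian vector $w$ and locally Lipschitz $F$, we have $\Var F(w)\le\E\|\nabla F(w)\|^2$. If $F$ is real and $L$-Lipschitz, then $P(|F-\E F|>t)\le2e^{-t^2/(2L^2)}$.
\item \emph{Bernstein.} An average of $k$ independent copies of a product of two variables with bounded sub-Gaussian norms deviates from its mean by more than $t\le1$ with probability at most $2e^{-ckt^2}$.
\item \emph{Nets.} There is a set of at most $9^{k+n}$ pairs of unit vectors $(u,v)$ such that $\|Y\|\le2\max_{(u,v)}|u^\top Yv|$ for all $Y\in\R^{k\times n}$.
\item \emph{Hermite orthogonality.} The Hermite polynomials form an orthogonal basis for the standard Gaussian measure, and $\E\He_a(\xi)\He_b(\xi')=\mathbf 1_{a=b}\,a!\,(\E\xi\xi')^a$ for jointly Gaussian standard variables $\xi,\xi'$.
\end{itemize}

\subsection{Notation}
\begin{itemize}
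\item The operator, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_\F$ and $\|A\|_{\max}$. For a random variable, $\|Y\|_{L^2}^2:=\E|Y|^2$.
\item $Y\prec Z$, or $Y=O_\prec(Z)$, means that for all $\epsilon,D>0$ we have $P(|Y|>n^\epsilon Z)\le n^{-D}$ once $n$ is large. We use this for deterministic quantities too. Such bounds are always uniform in indices, test matrices and spectral parameters.
\item For $z\in\CC\setminus\R_+$ we set
\[
\delta=\delta(z):=\dist(z,\R_+),\qquad \Psi(z):=\frac{(1+\delta^{-1})^5}{\delta\sqrt n}.
\]
A bound $Y(z)\prec\Psi(z)$ holds \emph{simultaneously in $z$} if $\sup_{z\notin\R_+}|Y(z)|/\Psi(z)\prec1$. It may then be evaluated at a random point.
\end{itemize}

\section{Deterministic equivalents}\label{sec:results}
Starting from a constant $r_1>0$, define, with $\xi\sim\mathcal N(0,r_\ell)$,
\begin{equation}
r_{\ell+1}:=\E\sigma_\ell(\xi)^2,\qquad
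\kappa_1^\ell:=\frac{\E\xi\sigma_\ell(\xi)}{r_\ell},\qquad
\kappa_*^\ell:=\sqrt{r_{\ell+1}-r_\ell(\kappa_1^\ell)^2},
\end{equation}
and let $\Sigma_\lin^{\ell-1}:=(\kappa_1^\ell)^2K_{\ell-1}+(\kappa_*^\ell)^2I$.

\begin{assumption}[Centred activations, nearly orthogonal data]\label{ass:orth}
For each $\ell$ we have $\E_{\xi\sim\mathcal N(0,r_\ell)}\sigma_\ell(\xi)=0$, and
\begin{equation}\label{eq:orth}
\|K_0-r_1I\|_{\max}\prec n^{-1/2},\qquad\|K_0\|\prec1.
\end{equation}
\end{assumption}

The next assumption is used only for the estimate that involves the input covariance $\Omega_0$. It contains the data model of \cite{SCDL}; see Remark~\ref{rem:compare}.

\begin{assumption}[Data model]\label{ass:data}
The columns of $X_0$ are i.i.d.\ copies of a vector $x$ with $\E xx^\top=\Omega_0$, $\|\Omega_0\|\prec1$, and $\Var(x^\top Bx)\prec n\|B\|^2$ for deterministic $B\in\CC^{d\times d}$.
\end{assumption}

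The proof has two ingredients. The first removes the test matrix.

\begin{proposition}[Anisotropy from symmetry]\label{prop:perm}
Let $p\ge2$ and let $G\in\CC^{p\times p}$ be random, with $\|G\|\le1$. Suppose that $\Pi G\Pi^\top$ has the law of $G$ for every permutation matrix $\Pi$. Then for deterministic $A\in\CC^{p\times p}$ and $t\ge0$,
\[
P\Bigl(\bigl|\langle AG\rangle-\langle A\rangle\langle G\rangle\bigr|>(2+16t)\frac{\langle AA^*\rangle^{1/2}}{\sqrt p}\Bigr)\le4e^{-t^2}.
\]
\end{proposition}

The second describes the effect of one layer on normalised traces.

\begin{proposition}[Tracial law for one layer]\label{prop:layer}
Under Assumption~\ref{ass:orth}, for each $\ell\ge1$ and simultaneously in $z$,
\[
\bigl|\langle(K_\ell-z)^{-1}\rangle-\hat m(z;\Sigma_\lin^{\ell-1},k_\ell)\bigr|
+\Bigl|\Bigl\langle\Bigl(\frac{X_\ell X_\ell^\top}{k_\ell}-z\Bigr)^{-1}\Bigr\rangle-\check m(z;\Sigma_\lin^{\ell-1},k_\ell)\Bigr|\prec\Psi(z).
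\]
\end{proposition}

We now recall the recursion of \cite{SCDL}. Given $z_\ell\in\CC\setminus\R_+$, define for $j=\ell,\dots,1$
\begin{equation}\label{eq:rec}
\check m_j:=\check m(z_j;\Sigma_\lin^{j-1},k_j),\qquad
-\frac1{c_j}:=\check m_jz_j(\kappa_1^j)^2,\qquad
z_{j-1}:=c_jz_j-\Bigl(\frac{\kappa_*^j}{\kappa_1^j}\Bigr)^2,
\end{equation}
and finally
\begin{equation}\label{eq:m0}
\check m_0:=\frac dn\,\check m\Bigl(\frac dnz_0;\Omega_0,n\Bigr)
=\frac{d-n}{nz_0}+\frac{d^2}{n^2}\,m_{\mu(\Omega_0)\boxtimes\mu_{\mathrm{MP}}^{d/n}}\Bigl(\frac dnz_0\Bigr).
\end{equation}
Whenever $c_j$ is used it is understood that $\kappa_1^j\ne0$, as its definition requires. The proof shows that no $z_j$ lies in $\R_+$.

\begin{theorem}[Deterministic equivalent for dRF]\label{thm:main}
Let $A$ and $z_\ell\in\CC\setminus\R_+$ be deterministic, possibly depending on $n$. Under Assumptions~\ref{ass:orth} and~\ref{ass:data},
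\begin{equation}\label{eq:main1}
\Bigl|\Bigl\langle A\Bigl(\frac{X_\ell^\top X_\ell}{k_\ell}-z_\ell\Bigr)^{-1}\Bigr\rangle-c_1\cdots c_\ell\,\check m_0\langle A\rangle\Bigr|\prec\langle AA^*\rangle^{1/2}\,\Psi(z_\ell).
\end{equation}
Under Assumption~\ref{ass:orth} alone,
\begin{equation}\label{eq:main2}
\Bigl|\Bigl\langle A\Bigl(\frac{X_\ell X_\ell^\top}{k_\ell}-z_\ell\Bigr)^{-1}\Bigr\rangle-\check m_\ell\langle A\rangle\Bigr|\prec\langle AA^*\rangle^{1/2}\,\Psi(z_\ell).
\end{equation}
In particular, if $\delta=\delta(z_\ell)\prec1$, both errors are $O_\prec(\langle AA^*\rangle^{1/2}\delta^{-6}n^{-1/2})$, and hence $O_\prec(\langle AA^*\rangle^{1/2}\delta^{-9}n^{-1/2})$.
\end{theorem}

\begin{remark}[Comparison with the statement in \cite{SCDL}]\label{rem:compare}
Apart from the smaller error, our formulation differs from the printed one in three places.

\emph{(i) The data model is explicit.} In \cite{SCDL} the samples are i.i.d.\ $\mathcal N(0,\Omega_0)$, and the last step of the proof there applies to centred i.i.d.\ columns with bounded covariance and Lipschitz concentration. Assumption~\ref{ass:data} covers both. For Gaussian data it follows from \eqref{eq:orth}: a top unit eigenvector $v$ of $\Omega_0$ has $\|X_0^\top v\|^2\sim\|\Omega_0\|\chi^2_n$, so $\|\Omega_0\|\prec1$, and the Poincar\'e inequality bounds the variance. For Lipschitz concentrated data it follows from \cite{Ada}. Condition \eqref{eq:orth} by itself cannot give \eqref{eq:main1}. Take $\ell=1$, $n=d=k_1$, $\sigma_1(t)=t$, $z_1=-1$, $A=I$, and $X_0/\sqrt d$ Haar orthogonal, so that $K_0=\Omega_0=I$. The left side of \eqref{eq:main1} then tends to $c_1|(1-z_0)^{-1}-m_{\mu^1_{\mathrm{MP}}}(z_0)|$, which is positive by Jensen's inequality.

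\emph{(ii) A misprint is corrected.} The first term of $\check m_\ell$ is printed in \cite[Thm.~3.3]{SCDL} as $(n-k_\ell)/(nz_\ell)$. Counting zero eigenvalues gives $(n-k_\ell)/(k_\ell z_\ell)$, as in \eqref{eq:mdef} and in \cite[Sec.~2.1]{SCDL}.

\emph{(iii) Large spectral parameters are allowed.} The law imported in \cite[Thm.~A.3]{SCDL} is stated for bounded $|z|$. Some such restriction is needed for an error $\delta^{-9}$, which fails at $z=-n$ because off-diagonal resolvent entries decay only like $|z|^{-2}$. The bound with $\Psi$ needs no restriction.
\end{remark}

\begin{remark}
Two points that are left implicit in \cite{SCDL} are settled along the way. The parameters $z_j$, $j<\ell$, are random, which is why Proposition~\ref{prop:layer} is simultaneous in $z$. Also, the error made in layer $j$ is multiplied by $c_{j+1}\cdots c_\ell$. Inequality \eqref{eq:delta} shows that this costs no power of $\delta$.
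\end{remark}

\section{Conclusion}
The deterministic equivalent for deep random features follows from a scalar Marchenko--Pastur estimate and the exchangeability of neurons and samples. The reduction works because both equivalents in the theorem are multiples of the identity, and because its rate $n^{-1/2}$ is exactly what a random permutation provides. Symmetry does not give non-scalar equivalents for a fixed data matrix, such as the first estimate of \cite[Prop.~3.1]{SCDL}; our proof bypasses that intermediate result. The applications to the test error in \cite{SCDL} are not considered here.

\begin{thebibliography}{99}
\bibitem{SCDL} D.~Schr\"oder, H.~Cui, D.~Dmitriev and B.~Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401, 2023.
\bibitem{Cho22} C.~Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044, 2022.
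\bibitem{PW} J.~Pennington and P.~Worah. Nonlinear random matrix theory for deep learning. \emph{NeurIPS}, 2017.
\bibitem{LLC} C.~Louart, Z.~Liao and R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{FW} Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.
\bibitem{Cho23} C.~Chouard. Deterministic equivalent of the conjugate kernel matrix associated to artificial neural networks. arXiv:2306.05850, 2023.
\bibitem{KY} A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{LC} C.~Louart and R.~Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295, 2018.
\bibitem{SDCL} D.~Schr\"oder, D.~Dmitriev, H.~Cui and B.~Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999, 2024.
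\bibitem{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
\bibitem{MM} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
\bibitem{BZ} Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 2008.
\bibitem{Yas} P.~Yaskov. A short proof of the Marchenko--Pastur theorem. arXiv:1506.04922, 2015.
\bibitem{SB} J.~W.~Silverstein and Z.~D.~Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem{GL} A.~Guntuboyina and H.~Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. \emph{Electron. Commun. Probab.} 14, 2009.
\bibitem{Mau} B.~Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 1979.
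\bibitem{ZXDH} M.~Zou, J.~Xu, P.~Ding and F.~Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018, 2026.
\bibitem{MP} V.~A.~Marchenko and L.~A.~Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 1967.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}, Chapter 11. Cambridge University Press, 2014.
\bibitem{Ada} R.~Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015.
\end{thebibliography}

\appendix
\section{Anisotropic deterministic equivalent}\label{app}

\subsection{Sample covariance matrices}\label{app:mp}
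Fix $z\in\CC\setminus\R_+$ and choose $\omega\in\CC$ with
\[
|\omega|=1,\qquad\re\omega\ge0,\qquad\re(-\omega z)=\delta.
\]
One can take $\omega=\pm\mathrm i$ if $\re z\ge0$, and $\omega=-|z|/z$ otherwise.

\begin{lemma}\label{lem:half}
Let $s=m_\nu(z)$ for a probability measure $\nu$ on $\R_+$. Then $s\ne0$ and $\re(\omega/s)\ge\delta$. Moreover, for $\tau\ge0$,
\begin{equation}\label{eq:half}
|\tau+1/s|\ge\delta,\qquad|1+\tau s|^{-1}\le1+\tau/\delta,\qquad|z(1+\tau s)|\ge\delta.
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\re(\omega\bar s)=\int\frac{t\re\omega+\delta}{|t-z|^2}\,\mathrm d\nu(t),\qquad
\re(-\omega zs)=\int\frac{t\delta+|z|^2\re\omega}{|t-z|^2}\,\mathrm d\nu(t).
\]
The first integral is positive, and at least $\delta|s|^2$ by Jensen's inequality. Hence $\re(\omega/s)\ge\delta$, which gives the first bound in \eqref{eq:half}. The second follows from $(1+\tau s)^{-1}=1-\tau/(\tau+1/s)$. The second integral is non-negative, so $\re[-\omega z(1+\tau s)]\ge\delta$.
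\end{proof}

In the next theorem $x$ need not be centred, and $\Sigma$ need not be its exact covariance.

\begin{theorem}[Tracial law]\label{thm:mp}
Let $p$ and $k$ be comparable to $n$, and let the columns $x_1,\dots,x_k$ of $\mathcal X$ be i.i.d.\ copies of $x\in\R^p$. Suppose that a deterministic positive semi-definite $\Sigma$ satisfies
\begin{equation}\label{eq:Q}
\|\Sigma\|\prec1,\qquad\|x^\top Bx-\Tr\Sigma B\|_{L^2}\prec\sqrt n\,\|B\|\quad\text{for deterministic }B\in\CC^{p\times p}.
\end{equation}
Put $G:=(\mathcal X\mathcal X^\top/k-z)^{-1}$ and $\check G:=(\mathcal X^\top\mathcal X/k-z)^{-1}$. Then, simultaneously in $z$,
\[
|\langle G\rangle-\hat m(z;\Sigma,k)|+|\langle\check G\rangle-\check m(z;\Sigma,k)|\prec\Psi(z).
\]
\end{theorem}
\begin{proof}
Since $\mathcal X\mathcal X^\top$ and $\mathcal X^\top\mathcal X$ have the same non-zero eigenvalues,
\begin{equation}\label{eq:traces}
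\Tr(I+zG)=k(1+z\langle\check G\rangle).
\end{equation}
Thus $\langle G\rangle-\hat m=\frac kp(\langle\check G\rangle-\check m)$, and it suffices to treat $\check G$. Write $m:=\check m(z;\Sigma,k)$ and $s:=\E\langle\check G\rangle$. Lemma~\ref{lem:half} applies to both. Define
\[
f(u):=\frac1k\Tr\Sigma(I+u\Sigma)^{-1},\qquad\rho(u):=1+zu-uf(u),
\]
so that $\rho(m)=0$ by \eqref{eq:MP}.

\medskip\noindent\emph{Step 1: $\langle\check G\rangle$ is close to $s$.}
Let $F$ be the distribution function of $\mu(\mathcal X^\top\mathcal X/k)$. Changing one $x_i$ alters one row and column of this matrix, so by interlacing it changes $F(t)$ and $F(t-)$ by at most $1/k$. Apply Azuma's inequality to these two variables at the quantiles of $\E F$ of levels $1/k,\dots,(k-1)/k$. A union bound and monotonicity give $\sup_t|F-\E F|\prec n^{-1/2}$. Therefore, simultaneously in $z$,
\[
|\langle\check G\rangle-s|=\Bigl|\int_0^\infty\frac{F(t)-\E F(t)}{(t-z)^2}\,\mathrm dt\Bigr|\le\frac\pi\delta\sup_t|F-\E F|\prec\Psi(z).
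\]
It remains to bound the deterministic quantity $|s-m|$.

\medskip\noindent\emph{Step 2: $\rho(s)$ is small.}
Let $G_i$ be $G$ with $x_i$ replaced by $0$, and set
\[
R:=(I+s\Sigma)^{-1},\qquad\beta:=1-\frac{x_1^\top Gx_1}{k},\qquad\eta:=x_1^\top RG_1x_1-\E\Tr\Sigma RG.
\]
The resolvent identity $G_i-G=G_ix_ix_i^\top G/k$ gives $Gx_1=\beta G_1x_1$. Since the $x_i$ are exchangeable, every deterministic $B$ satisfies
\[
\E x_1^\top BGx_1=\E\Tr\bigl(BG\,\mathcal X\mathcal X^\top/k\bigr)=\E\Tr B(I+zG).
\]
Taking $B=I$ and using \eqref{eq:traces} yields $\E\beta=-zs$. Taking $B=R$ then yields the exact identity
\begin{equation}\label{eq:identity}
\E\beta\eta=\E\Tr R(I+zG)+zs\E\Tr\Sigma RG=\Tr(R-I)+\E\Tr(I+zG)=k\rho(s),
\end{equation}
where we used $R+s\Sigma R=I$ and \eqref{eq:traces}.

We bound $\beta$ and $\eta$ in $L^2$. From $|\beta|\le1+\|x_1\|^2/(k\delta)$ and \eqref{eq:Q} with $B=I$ we get $\|\beta\|_{L^2}\prec1+\delta^{-1}$. Next, split
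\[
\eta=\bigl[x_1^\top RG_1x_1-\Tr\Sigma RG_1\bigr]+\Tr\Sigma R(G_1-G)+\bigl[\Tr\Sigma RG-\E\Tr\Sigma RG\bigr].
\]
The first term has $L^2$ norm $O_\prec(\sqrt n\|R\|/\delta)$, by \eqref{eq:Q} conditionally on $G_1$. Each $G_i-G$ has rank at most one and norm at most $2/\delta$, so $|\Tr\Sigma R(G_i-G)|\le2\|\Sigma R\|/\delta$. This bounds the second term. It also shows that changing one $x_i$ changes $\Tr\Sigma RG$ by at most $4\|\Sigma R\|/\delta$, so the third term has $L^2$ norm at most $4\sqrt k\|\Sigma R\|/\delta$. Finally $\|R\|\prec1+\delta^{-1}$ by \eqref{eq:half}. The Cauchy--Schwarz inequality in \eqref{eq:identity} gives
\begin{equation}\label{eq:rho}
|\rho(s)|\prec\frac{(1+\delta^{-1})^2}{\delta\sqrt n}.
\end{equation}

\medskip\noindent\emph{Step 3: $s$ is close to $m$.}
Let $\tau$ run over the eigenvalues of $\Sigma$. Expanding $m\rho(s)-s\rho(m)$, we find
\begin{equation}\label{eq:diff}
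m\rho(s)=m-s-ms\bigl(f(s)-f(m)\bigr)
=(m-s)\Bigl(1-\frac1k\sum_\tau\frac{\tau m}{1+\tau m}\,\frac{\tau s}{1+\tau s}\Bigr).
\end{equation}
For $u\in\{m,s\}$ put $q(u):=k^{-1}\sum_\tau|\tau u/(1+\tau u)|^2$. Then
\[
\re(\omega f(u))=\frac1k\sum_\tau\frac{\tau\re\omega+\tau^2\re(\omega\bar u)}{|1+\tau u|^2}\ge q(u)\re(\omega/u).
\]
Multiplying $1/u=-z+f(u)+\rho(u)/u$ by $\omega$ and taking real parts, we obtain
\begin{equation}\label{eq:q}
(1-q(u))\re(\omega/u)\ge\delta-|\rho(u)/u|.
\end{equation}
Since $0<\re(\omega/u)\le1/|u|$, this shows that $q(m)\le1-\delta|m|$.

If $|\rho(s)|\le\delta|s|$, then \eqref{eq:q} also gives $q(s)\le1$. The last factor in \eqref{eq:diff} then has modulus at least $1-\frac12(q(m)+q(s))\ge\delta|m|/2$, so $|m-s|\le2|\rho(s)|/\delta$.

Otherwise $|s|<|\rho(s)|/\delta$, and the first equality in \eqref{eq:diff}, with $|m|\le1/\delta$, gives
\[
|m-s|\le\frac{|\rho(s)|}{\delta}\Bigl(1+\frac{|f(s)|+|f(m)|}{\delta}\Bigr).
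\]
Here $|f(s)|+|f(m)|\prec1+\delta^{-1}$ by \eqref{eq:half}. In both cases $|m-s|\prec\delta^{-1}(1+\delta^{-1})^2|\rho(s)|$, which is $O_\prec(\Psi(z))$ by \eqref{eq:rho}, uniformly in $z$.
\end{proof}

\subsection{Anisotropic deterministic equivalents}
\begin{proof}[Proof of Proposition~\ref{prop:perm}]
Replacing $A$ by $A-\langle A\rangle I$ leaves $\langle AG\rangle-\langle A\rangle\langle G\rangle$ unchanged and does not increase $\|A\|_\F$. So we assume $\Tr A=0$ and bound the probability that $|\Tr AG|>(2+16t)\|A\|_\F$. Let $\pi$ be an independent uniform permutation. The matrix $G^\pi:=(G_{\pi(i)\pi(j)})_{ij}$ has the law of $G$, so it suffices to fix $G$ and study $Y(\pi):=\Tr AG^\pi$.

\emph{The mean.} The matrix $\E_\pi G^\pi$ is constant on the diagonal and constant off it. Hence it equals $\alpha I+\gamma J$, where $J$ is the orthogonal projection onto $(1,\dots,1)$. Its eigenvalues $\alpha$ and $\alpha+\gamma$ have modulus at most $1$, so
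\[
|\E_\pi Y|=|\gamma\Tr AJ|\le2\|A\|_\F.
\]

\emph{The fluctuation.} Let $a_i$ be the sum of the Euclidean norms of the $i$th row and the $i$th column of $A$, so that $\sum_ia_i^2\le4\|A\|_\F^2$. Relabel the indices so that $a_1\ge\dots\ge a_p$. Exchanging $\pi(i)$ and $\pi(j)$ adds to $G^\pi$ a matrix supported on rows and columns $i,j$. This matrix has norm at most $2$, hence so do its rows and columns. By Cauchy--Schwarz, for $j>i$ the exchange changes $Y$ by at most $2(a_i+a_j)\le4a_i$.

Now reveal $\pi(1),\pi(2),\dots$ in order. Given $\pi(1),\dots,\pi(i-1)$, the completions with $\pi(i)=u$ are mapped bijectively to those with $\pi(i)=v\ne u$ by exchanging $\pi(i)$ and $\pi(j)$, where $j=\pi^{-1}(v)>i$. The $i$th increment of the Doob martingale of $Y$ is therefore at most $4a_i$ in modulus. As $\sum_i(4a_i)^2\le64\|A\|_\F^2$, Azuma's inequality gives $P(|Y-\E_\pi Y|>16t\|A\|_\F)\le4e^{-t^2}$.
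\end{proof}

\subsection{Random feature model}
\begin{lemma}\label{lem:lin}
Suppose that Assumption~\ref{ass:orth} holds and $X_0$ is deterministic. Then the rows of $X_1$ are i.i.d.\ and satisfy \eqref{eq:Q} with $\Sigma=\Sigma^0_\lin$. Moreover, \eqref{eq:orth} holds with $K_1,r_2$ in place of $K_0,r_1$.
\end{lemma}
\begin{proof}
Write $K:=K_0$. Clearly $\|\Sigma\|\prec1$. The rows are independent copies of $x=\sigma_1(g)$, where $g=X_0^\top w/\sqrt d\sim\mathcal N(0,K)$ and $w$ is standard Gaussian. The map $w\mapsto x$ is $L$-Lipschitz, with $L:=\mathrm{Lip}(\sigma_1)\|K\|^{1/2}\prec1$. In this proof, subscripts on $x$ and $g$ denote coordinates.

\emph{Second moments.} Split the Hermite expansion of $x_i$ in the variable $g_i/\sqrt{K_{ii}}$ as $x_i=a_i+b_ig_i+h_i$, where $h_i$ collects the degrees two and higher. Since $\sigma_1$ is Lipschitz, $\|\sigma_1(\sqrt{K_{ii}}\,\xi)-\sigma_1(\sqrt{r_1}\,\xi)\|_{L^2}\prec n^{-1/2}$ for standard Gaussian $\xi$. Consequently
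\[
|a_i|+|b_i-\kappa_1^1|+|\E x_i^2-r_2|\prec n^{-1/2}.
\]
For $i\ne j$, Hermite orthogonality gives
\[
\E x_ix_j=a_ia_j+b_ib_jK_{ij}+\E h_ih_j,\qquad
|\E h_ih_j|\le\frac{K_{ij}^2}{K_{ii}K_{jj}}\|h_i\|_{L^2}\|h_j\|_{L^2}\prec\frac1n.
\]
So the entries of $\E xx^\top-\Sigma$ are $O_\prec(n^{-1})$ off the diagonal and $O_\prec(n^{-1/2})$ on it, and
\begin{equation}\label{eq:moments}
\|\E xx^\top-\Sigma\|_\F\prec1,\qquad\|\E xx^\top-r_2I\|_{\max}\prec n^{-1/2},\qquad\|\E x\|\prec1.
\end{equation}

\emph{Quadratic forms.} By \eqref{eq:moments}, $|\E x^\top Bx-\Tr\Sigma B|\prec\|B\|_\F\le\sqrt n\|B\|$. By the Poincar\'e inequality, $\Var(x^\top Bx)\le4L^2\|B\|^2\E\|x\|^2\prec n\|B\|^2$. This proves \eqref{eq:Q}.

\emph{Propagation of \eqref{eq:orth}.} The entry $(K_1)_{ij}$ is an average of $k_1$ independent copies of $x_ix_j$, and the $x_i$ have bounded sub-Gaussian norms. Bernstein's inequality, a union bound and \eqref{eq:moments} give $\|K_1-r_2I\|_{\max}\prec n^{-1/2}$. For unit vectors $u,v$, the function $W_1\mapsto u^\top X_1v$ is $L$-Lipschitz in the Frobenius norm. Gaussian concentration and a union bound over the net give $\|X_1-\E X_1\|\le6L\sqrt{n+k_1}$ with probability at least $1-2e^{-n}$. Since $\|\E X_1\|=\sqrt{k_1}\,\|\E x\|\prec\sqrt n$, we conclude that $\|K_1\|\prec1$.
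\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
By the definition of $\prec$, there is a deterministic sequence $\epsilon_n\to0$ such that the event
\[
\sqrt n\,\|K_0-r_1I\|_{\max}+\|K_0\|\le n^{\epsilon_n}
\]
has probability $1-O(n^{-D})$ for every $D$. Condition on any $X_0$ in this event; the bounds above are uniform over such $X_0$. Lemma~\ref{lem:lin} and Theorem~\ref{thm:mp}, with $\mathcal X=X_1^\top$, $p=n$ and $k=k_1$, give the claim for $\ell=1$. The lemma also passes \eqref{eq:orth} on to $K_1$, so the general case follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Permuting the rows of $W_\ell$ permutes the rows of $X_\ell$, and permuting the columns of $X_0$ permutes the columns of $X_\ell$. The first operation always preserves the law of the model, and the second does so under Assumption~\ref{ass:data}. Hence Proposition~\ref{prop:perm} applies to $\delta(z_\ell)G$, where $G$ is the resolvent in \eqref{eq:main2} or \eqref{eq:main1} respectively, and gives
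\[
|\langle AG\rangle-\langle A\rangle\langle G\rangle|\prec\frac{\langle AA^*\rangle^{1/2}}{\delta(z_\ell)\sqrt n}\le\langle AA^*\rangle^{1/2}\,\Psi(z_\ell).
\]
As $|\langle A\rangle|\le\langle AA^*\rangle^{1/2}$, it remains to treat $A=I$. For \eqref{eq:main2} this is Proposition~\ref{prop:layer}.

For \eqref{eq:main1}, write $\delta_j:=\delta(z_j)$ and suppose inductively that $\delta_j>0$. For $t\ge0$ and $\tau:=(\kappa_1^j)^2t+(\kappa_*^j)^2$, the definitions \eqref{eq:rec} read
\begin{equation}\label{eq:shift}
t-z_{j-1}=\frac{\tau+1/\check m_j}{(\kappa_1^j)^2}=-c_jz_j(1+\tau\check m_j).
\end{equation}
The first and third bounds of \eqref{eq:half} therefore give
\begin{equation}\label{eq:delta}
\delta_{j-1}\ge\delta_j\max\bigl\{(\kappa_1^j)^{-2},\,|c_j|\bigr\}.
\end{equation}
In particular the recursion is well defined. Iterating, we get $\delta_j\ge\delta_\ell/C$ for a constant $C\ge1$, and $|c_{j+1}\cdots c_\ell|\le\delta_j/\delta_\ell$. Thus
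\begin{equation}\label{eq:contract}
|c_{j+1}\cdots c_\ell|\,\Psi(z_j)\le\frac{(1+\delta_j^{-1})^5}{\delta_\ell\sqrt n}\le C^5\,\Psi(z_\ell),\qquad0\le j\le\ell.
\end{equation}

Let $s_j:=\langle(K_j-z_j)^{-1}\rangle$. Applying \eqref{eq:shift} to the eigenvalues $t$ of $K_{j-1}$ and using \eqref{eq:MP}, we find $\hat m(z_j;\Sigma_\lin^{j-1},k_j)=c_js_{j-1}$. Proposition~\ref{prop:layer}, evaluated at the random point $z_j$, gives
\[
e_j:=s_j-c_js_{j-1}=O_\prec(\Psi(z_j)),\qquad1\le j\le\ell.
\]
By Assumption~\ref{ass:data}, Theorem~\ref{thm:mp} also applies to $\mathcal X=X_0$ with $\Sigma=\Omega_0$, $p=d$ and $k=n$. Since $s_0=\frac dn\langle(X_0^\top X_0/n-\frac dnz_0)^{-1}\rangle$, it gives $e_0:=s_0-\check m_0=O_\prec(\Psi(z_0))$ in view of \eqref{eq:m0}. Summing and using \eqref{eq:contract},
\[
s_\ell-c_1\cdots c_\ell\,\check m_0=\sum_{j=0}^\ell c_{j+1}\cdots c_\ell\,e_j=O_\prec(\Psi(z_\ell)).\qedhere
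\]
\end{proof}

\end{document}
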